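\documentclass[nofootinbib,aps,prx,amsfonts,amsmath,amssymb,floatfix]{revtex4-2}
\usepackage{physics}
\usepackage{amsthm}
\usepackage{bm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Simpler Quantum Multivariate Mean Value Estimator from a Grover Walk on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Tang's theorem on quantum multivariate mean value estimation. For a random vector of dimension $d$ with unknown covariance matrix $\Sigma$, the theorem says that $O(n\log\frac{d}{\delta})$ quantum experiments determine the mean to within $\sqrt{\tr\Sigma}/n$ in $\ell^\infty$ norm, with probability at least $1-\delta$. The original proof locates an eigenvalue of the generalized Grover operator, builds an iterative univariate estimator from it, and runs that estimator in superposition. We replace these steps with one exact identity and a telescoping sum on a ring. The unknown variance is then handled by a single quantile estimate. The resulting algorithm holds $O(1)$ quantum experiments in memory instead of $O(\log n\log\log n)$, so it attains the guarantees of both of Tang's estimators at once. The factor $\log\frac{d}{\delta}$ was conjectured to be optimal. A small variation of the algorithm lowers it to $\sqrt{\log\frac{d}{\delta}\log\frac{1}{\delta}}$.
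\end{abstract}

\maketitle

\section{Introduction}

Estimating a mean from samples is the basic task of every Monte Carlo method. When the sampling process can be run on a quantum computer, $O(n)$ runs estimate the mean of a real random variable of standard deviation $\sigma$ to within $\sigma/n$ \cite{KO}, whereas $n$ classical samples give only $\sigma/\sqrt n$. For random vectors, the classical problem was settled in Ref.~\cite{LM}. The quantum problem was solved up to polylogarithmic factors by Cornelissen, Hamoudi and Jerbi \cite{CHJ}. Tang \cite{Tang} removed most of those factors:

\begin{theorem}[Theorems I.2 and I.3 of Ref.~\cite{Tang}, Rephrased]
\label{thm:previous}
Let $\vec X$ be a $d$-dimensional random variable with mean $\vec\mu$ and unknown covariance matrix $\Sigma$. An estimate within $\sqrt{\tr\Sigma}/n$ of $\vec\mu$ in $\ell^\infty$ norm can be found efficiently, with probability at least $1-\delta$, using either
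\begin{itemize}
\item $O(n\log\frac d\delta)$ accesses to the quantum experiment and $O(\log n\log\log n)$ experiment registers, or
\item $O(nd^{1/4}\log\frac d\delta)$ accesses and $O(1)$ experiment registers.
\end{itemize}
\end{theorem}

In this paper we prove the following statement, which contains both parts. Throughout, $n\geqslant1$, and $\delta\leqslant\frac12$ in asymptotic bounds.

\begin{theorem}[Main Result]
\label{thm:main}
There is an efficient algorithm that, given the quantum experiment for a $d$-dimensional random variable $\vec X$ with mean $\vec\mu$ and unknown covariance matrix $\Sigma$, outputs $\vec{\tilde\mu}$ with
\begin{equation}
\label{eq:main}
\Prob\left[\norm{\vec{\tilde\mu}-\vec\mu}_\infty\leqslant\frac{\sqrt{\tr\Sigma}}{n}\right]\geqslant1-\delta .
\end{equation}
On the same event, $\norm{\vec{\tilde\mu}-\vec\mu}_2\leqslant\sqrt{d\tr\Sigma}/n$. The algorithm uses
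\begin{itemize}
\item $O(n\log\frac d\delta)$ accesses to the quantum experiment, and
\item $O(1)$ experiment registers.
\end{itemize}
\end{theorem}

Like Refs.~\cite{CHJ,Tang}, we write the directional mean $\langle\vec u,\vec\mu\rangle$ into a phase, in superposition over $\vec u$, and decode it by Jordan's method \cite{Jordan}. The difficulty is to produce that phase with no logarithmic overhead when only a variance bound is available. We start from the generalized Grover operator of Kothari and O'Donnell \cite{KO}, but we never examine its spectrum. We use instead that it is a \emph{transducer} for a phase that depends on the mean alone.

Transducers are due to Belovs, Jeffery and Yolcu \cite{BY,BJY}. Our ring is a concrete instance of their ideas of composing transducers in sequence and running them without a catalyst. We analyze it directly and use none of their theorems. Related recent constructions are a transducer for products of Cayley transforms in Hamiltonian simulation \cite{CGWZ}, and mean estimation transducers built from amplitude amplification \cite{CAG}. For the unknown variance we follow Hamoudi \cite{Hamoudi} in truncating at a quantile. We first divide by an independent uniform variable, an idea from priority sampling \cite{DLT}, so that the same quantile also bounds the variance.

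Section~\ref{sec:prelim} fixes the model and states the three standard results that we quote. Section~\ref{sec:key} produces the phase, and Sec.~\ref{sec:multi} proves Theorem~\ref{thm:main}. Section~\ref{sec:discussion} compares the proof with earlier ones and improves the factor $\log\frac d\delta$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations and Definitions}

Random variables are functions on a finite probability space $(\Omega,p)$. Greek superscripts denote coordinates. The model is that of Ref.~\cite{Tang}.

\begin{definition}[Quantum Experiment]
A quantum experiment for $\vec X:\Omega\to\mathbb R^d$ is a unitary $V$ with
\begin{equation}
V\ket{\vec0}=\sum_{k\in\Omega}\sqrt{p_k}\ket{k}\ket{\vec X_k},
\end{equation}
where the orthonormal states $\ket k$ may include garbage. An \emph{access} is one use of $V$ or $V^\dagger$, possibly controlled. An \emph{experiment register} is a copy of the space on which $V$ acts.
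\end{definition}

If the distribution and the values are supplied by separate unitaries, $V$ is their product. One access and a measurement give a classical sample. One access and reversible arithmetic give a quantum experiment for any efficiently computable function of $\vec X$ and of independent uniform bits. As in Ref.~\cite{Tang}, arithmetic is treated as exact; see Sec.~\ref{sec:practical}.

\begin{definition}[Associated Vector]
For $f:\Omega\to\mathbb C$, let $\ket f=\sum_k\sqrt{p_k}f_k\ket k\ket{\vec X_k}$. Thus $\ket\one=V\ket{\vec0}$, $\braket{\one}{f}=\E f$ and $\braket{f}{f}=\E|f|^2$. We write $\Pi=\ketbra{\one}{\one}$.
\end{definition}

\subsection{Primitives}

\begin{theorem}[Phase Estimation, {\cite[Theorem 11]{BHMT}}]
\label{thm:pe}
Apply the inverse Fourier transform over $\mathbb Z_N$ to $N^{-1/2}\sum_{a=0}^{N-1}e^{2\pi ia\varphi}\ket a$ and measure, with outcome $y$. For every integer $\kappa\geqslant2$, the number $y/N-\varphi$ is within $\kappa/N$ of an integer with probability at least $1-\frac1{2(\kappa-1)}$.
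\end{theorem}

\begin{theorem}[Quantile Estimation, {\cite[Theorem 3.4]{Hamoudi}}]
\label{thm:quantile}
There is a universal constant $c\in(0,1)$ with the following property. Given $q\in(0,1)$ and a quantum experiment for a random variable $T\geqslant0$, an algorithm making $O(1/\sqrt q)$ accesses returns $t\geqslant0$ such that, with probability at least $\frac{23}{24}$,
\begin{equation}
\label{eq:quantile}
\Prob[T>t]\leqslant q\qquad\text{and}\qquad\Prob[T\geqslant t]\geqslant cq .
\end{equation}
\end{theorem}

Reference~\cite{Hamoudi} states the conclusion as $Q(q)\leqslant t\leqslant Q(cq)$, where $Q(q)=\sup\{x:\Prob[T\geqslant x]\geqslant q\}$. This implies Eq.~(\ref{eq:quantile}) because $T$ takes finitely many values. The algorithm is quantum maximum finding \cite{DH} stopped after a fixed number of accesses, and it reuses a single experiment register.

\begin{theorem}[Hoeffding's Inequality, \cite{Hoeffding}]
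\label{thm:hoeffding}
Let $\gamma>0$. Among $R$ independent events, each of probability at most $\rho$, at least $(\rho+\gamma)R$ occur with probability at most $e^{-2\gamma^2R}$.
\end{theorem}

\section{Key Subroutine Analysis}
\label{sec:key}

In this section $Y$ is a real function of $\vec X$, with mean $m$. Our goal is to produce the phase $e^{2iNm}$ with $O(N)$ accesses.

\subsection{An Identity for the Grover Operator}

Let $\mathcal O$ be the unitary that reads the value of $\vec X$ and multiplies by the phase $\frac{1+iY}{1-iY}$. It needs no access to the experiment. Up to the sign of $Y$, the Grover operator of Ref.~\cite{KO} is $(2\Pi-I)\mathcal O$.

\begin{lemma}[One Step]
\label{lem:step}
Let $\omega=\frac{1+im}{1-im}=e^{2i\arctan m}$ and $v=\frac{-i(Y-m)}{1-im}$. Then $\braket{\one}{v}=0$, $\braket{v}{v}\leqslant\Var Y$, and
\begin{equation}
\label{eq:step}
\mathcal O\bigl(\ket\one+\ket v\bigr)=\omega\ket\one-\ket v .
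\end{equation}
\end{lemma}

\begin{proof}
We have $\E v=0$ and $\E|v|^2=\Var Y/(1+m^2)$. Also $1+v=\frac{1-iY}{1-im}$, and multiplying this by $\frac{1+iY}{1-iY}$ gives $\frac{1+iY}{1-im}=\omega-v$.
\end{proof}

So the Grover operator maps $\ket\one+\ket v$ to $\omega\ket\one+\ket v$. It multiplies $\ket\one$ by $\omega$ and returns the \emph{catalyst} $\ket v$ unchanged. We cannot simply iterate, because the two parts are now out of phase. We therefore give each of the $N$ steps its own catalyst, on its own site of a ring.

\subsection{Quantum Subroutine}

\begin{definition}[Ring Walk]
Fix positive integers $N$ and $M$. The ring register has basis $\ket j$, $j\in\mathbb Z_{N+M}$, and shift $S\ket j=\ket{j+1}$. The sites $0,\dots,N-1$ are \emph{active}, and $P$ is the projector onto them. The other $M$ sites are \emph{idle}. The walk and its starting state are
\begin{equation}
W_Y=\bigl(S\otimes\Pi-I\otimes(I-\Pi)\bigr)\bigl(P\otimes\mathcal O+(I-P)\otimes I\bigr),
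\qquad
\ket A=\frac1{\sqrt M}\sum_{j=N}^{N+M-1}\ket j\ket\one .
\end{equation}
\end{definition}

Both factors of $W_Y$ are unitary. The left factor does not depend on $Y$. It costs two accesses, since it is the conjugate by $V$ of the same operator with $\ketbra{\vec0}{\vec0}$ in place of $\Pi$. The right factor costs none.

\begin{theorem}[Key Property of the Ring Walk]
\label{thm:ring}
For every $Y$,
\begin{equation}
\norm{W_Y^M\ket A-e^{2iNm}\ket A}^2\leqslant\frac{8N}{M}\,(1+\Var Y)+2Nm^2 .
\end{equation}
\end{theorem}

\begin{proof}
By the definition of $W_Y$ and Lemma~\ref{lem:step},
\begin{align}
W_Y\ket j\ket\one&=\ket{j+1}\ket\one&&(j\text{ idle}),\\
W_Y\ket j\bigl(\ket\one+\ket v\bigr)&=\omega\ket{j+1}\ket\one+\ket j\ket v&&(j\text{ active}).
\end{align}
Let $\ket C=\sum_{j=0}^{N-1}\omega^j\ket j\bigl(\ket\one+\ket v\bigr)$. Then $\braket{C}{C}\leqslant N(1+\Var Y)$, and the second rule telescopes to
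\begin{equation}
\label{eq:telescope}
W_Y\ket C=\ket C+\omega^N\ket N\ket\one-\ket0\ket\one .
\end{equation}
For $0\leqslant\ell\leqslant M$, put
\begin{equation}
\ket{\Phi_\ell}=\ket C+\omega^N\sum_{j=N}^{N+\ell-1}\ket j\ket\one+\sum_{j=N+\ell}^{N+M-1}\ket j\ket\one .
\end{equation}
If $\ell<M$, then $W_Y$ shifts both sums by one site. Equation~(\ref{eq:telescope}) supplies the term $j=N$ of the first sum, and cancels the term $j=N+M\equiv0$ of the second. Hence $W_Y\ket{\Phi_\ell}=\ket{\Phi_{\ell+1}}$. After $M$ steps,
\begin{equation}
W_Y^M\bigl(\ket C+\sqrt M\ket A\bigr)=\ket C+\omega^N\sqrt M\ket A .
\end{equation}
Since $W_Y$ is unitary, this gives
\begin{equation}
\label{eq:first}
\norm{W_Y^M\ket A-\omega^N\ket A}^2=\frac1M\norm{\ket C-W_Y^M\ket C}^2\leqslant\frac{4N}{M}(1+\Var Y).
\end{equation}

It remains to compare $\omega^N$ with $e^{2iNm}$. Integrating $\frac{x^2}{1+x^2}\leqslant\frac{|x|}2$ gives $|m-\arctan m|\leqslant m^2/4$. For real $\theta,\theta'$ we have $|e^{i\theta}-e^{i\theta'}|^2\leqslant2|\theta-\theta'|$, since $|e^{i\theta}-e^{i\theta'}|$ is at most both $2$ and $|\theta-\theta'|$. Therefore
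\begin{equation}
\label{eq:second}
\bigl|\omega^N-e^{2iNm}\bigr|^2\leqslant4N|m-\arctan m|\leqslant Nm^2 .
\end{equation}
Combine Eqs.~(\ref{eq:first}) and (\ref{eq:second}) using $\norm{x+x'}^2\leqslant2\norm x^2+2\norm{x'}^2$.
\end{proof}

The vector $\ket C$ appears only in the analysis and is never prepared.

\section{Multivariate Mean Value Estimator}
\label{sec:multi}

We first assume that a bound on the trace of the covariance matrix is given, and then remove the assumption.

\subsection{Constrained Estimator}

The bound of Theorem~\ref{thm:ring} holds for every $Y$ and is affine in $\Var Y$ and $m^2$, so it can be averaged over directions. To make $m^2$ of order $1/M$, it is enough to subtract an empirical mean.

\begin{algorithm}[H]
\caption{\label{alg:constrained}Constrained Estimator}
\KwData{Quantum experiment for $\vec Z:\Omega\to\mathbb R^d$, scale $s\geqslant0$, accuracy parameter $b\geqslant1$}
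\KwResult{An estimate $\vec z$ of $\E\vec Z$}
If $s=0$, output one sample of $\vec Z$ and stop\;
Let $N$ be the least power of two with $N\geqslant64b$, and let $M=2^{12}N$\;
Let $\vec z_0$ be the average of $M$ classical samples of $\vec Z$, and put $\vec Y=(\vec Z-\vec z_0)/s$\;
Prepare $N^{-d/2}\sum_{\vec a}\ket{\vec a}\ket A$, where the \emph{probe} $\vec a$ ranges over $\{0,\dots,N-1\}^d$\;
Controlled on $\vec a$, apply $W^M_{\langle\vec u,\vec Y\rangle}$, where $u^\alpha=\frac1N\left(a^\alpha-\frac{N-1}2\right)$\;
Apply the inverse Fourier transform to each probe coordinate and measure\;
Read the outcomes modulo $N$ as $y^\alpha\in\{-\frac N2,\dots,\frac N2-1\}$, and output $\vec z=\vec z_0+\pi s\,\vec y/N$\;
\end{algorithm}

\begin{theorem}[Analysis of Algorithm~\ref{alg:constrained}]
\label{thm:constrained}
Algorithm~\ref{alg:constrained} always uses $O(b)$ accesses and one experiment register. If the covariance matrix of $\vec Z$ has trace at most $s^2$, then for each coordinate $\alpha$,
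\begin{equation}
\Prob\left[|z^\alpha-\E Z^\alpha|>\frac sb\right]\leqslant\frac1{10}.
\end{equation}
\end{theorem}

\begin{proof}
Only $\mathcal O$ depends on the probe, so each controlled step costs two accesses. The total is at most $3M+1=O(b)$, and the samples and the walk can share one register.

If $s=0$, then $\vec Z$ is almost surely constant and the output is exact. Assume $s>0$. For fixed $\vec z_0$, let $\vec\nu=\E\vec Y=(\E\vec Z-\vec z_0)/s$. The covariance matrix of $\vec Y$ has trace at most $1$. As $\vec z_0$ is an average of $M$ independent samples,
\begin{equation}
\label{eq:nu}
\E_{\vec z_0}\norm{\vec\nu}_2^2\leqslant\frac1M .
\end{equation}

Let $\Delta$ be the distance from the state after the walk to the \emph{ideal state}
\begin{equation}
\label{eq:ideal}
N^{-d/2}\sum_{\vec a}e^{2iN\langle\vec u,\vec\nu\rangle}\ket{\vec a}\ket A
\;\propto\;
\left(\bigotimes_{\alpha=1}^d\frac1{\sqrt N}\sum_{a=0}^{N-1}e^{2ia\nu^\alpha}\ket a\right)\ket A .
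\end{equation}
For uniform $\vec a$, the $u^\alpha$ are independent, with mean zero and variance at most $\frac1{12}$. Hence $\E_{\vec u}\Var\langle\vec u,\vec Y\rangle\leqslant\frac1{12}$ and $\E_{\vec u}\langle\vec u,\vec\nu\rangle^2\leqslant\frac1{12}\norm{\vec\nu}_2^2$. The states $\ket{\vec a}$ are orthonormal, so averaging Theorem~\ref{thm:ring} over $\vec u$ gives
\begin{equation}
\Delta^2\leqslant\frac{8N}M\cdot\frac{13}{12}+\frac N6\norm{\vec\nu}_2^2 .
\end{equation}
By Eq.~(\ref{eq:nu}), $\E_{\vec z_0}\Delta^2\leqslant9N/M$, and so $\E_{\vec z_0}\Delta\leqslant\frac3{64}$. For fixed $\vec z_0$, the distribution of $\vec y$ is within total variation distance $\Delta$ of the one obtained from the ideal state.

For the ideal state, apply Theorem~\ref{thm:pe} with $\kappa=11$. Except with probability $\frac1{20}$, the number $y^\alpha/N-\nu^\alpha/\pi$ is within $11/N$ of an integer. If $\norm{\vec\nu}_2\leqslant1$, that integer is zero, because $\frac12+\frac1\pi<1-\frac{11}{64}$. In this case
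\begin{equation}
|z^\alpha-\E Z^\alpha|=\pi s\left|\frac{y^\alpha}N-\frac{\nu^\alpha}\pi\right|\leqslant\frac{11\pi s}N\leqslant\frac sb .
\end{equation}
Markov's inequality and Eq.~(\ref{eq:nu}) give $\Prob[\norm{\vec\nu}_2>1]\leqslant1/M$. The failure probability is thus at most $\frac1{20}+\frac3{64}+\frac1M\leqslant\frac1{10}$.
\end{proof}

\subsection{Final Classical Reduction}

A few samples need not reveal $\tr\Sigma$, since very rare outcomes can dominate it. Such outcomes hardly move the mean, however, so we discard them. One quantile provides both the cutoff and a variance bound for what remains.

\begin{algorithm}[H]
\caption{\label{alg:round}One Round of the Multivariate Estimator}
\KwData{Quantum experiment for $\vec X$, accuracy parameter $n\geqslant1$}
\KwResult{An estimate of $\vec\mu$}
Let $b$ be the least power of two with $b\geqslant13n/\sqrt c$, where $c$ is the constant of Theorem~\ref{thm:quantile}\;
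Draw one sample $\vec x_0$ of $\vec X$, and put $D=\lVert\vec X-\vec x_0\rVert_2^2$\;
Let $J$ be uniform on $\{1,\dots,b^2\}$ and independent of $\vec X$\;
Obtain $t$ from Theorem~\ref{thm:quantile}, applied to $T=D/J$ with $q=1/b^2$\;
Put $\vec Z=\vec X-\vec x_0$ when $D\leqslant b^2t$, and $\vec Z=0$ otherwise\;
Run Algorithm~\ref{alg:constrained} on $\vec Z$ with parameters $s=\sqrt{2t}$ and $b$, obtaining $\vec z$\;
Output $\vec x_0+\vec z$\;
\end{algorithm}

\begin{theorem}[Analysis of Algorithm~\ref{alg:round}]
\label{thm:round}
Algorithm~\ref{alg:round} always uses $O(n)$ accesses and $O(1)$ experiment registers. Each coordinate of its output has error greater than $\sqrt{\tr\Sigma}/n$ with probability at most $\frac15$.
\end{theorem}

\begin{proof}
The cost follows from Theorems~\ref{thm:quantile} and \ref{thm:constrained}. Given $\vec x_0$, let $\tau^2=\E D=\tr\Sigma+\norm{\vec x_0-\vec\mu}_2^2$. By Markov's inequality, $\tau\leqslant5\sqrt{\tr\Sigma}$ except with probability $\frac1{24}$. Equation~(\ref{eq:quantile}) holds except with another probability $\frac1{24}$. Fix $\vec x_0$ and $t$ for which both hold. We make three observations.

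\emph{The scale is small.} If $t>0$, then $cq\leqslant\Prob[J\leqslant D/t]\leqslant q\,\E D/t$. So in all cases $t\leqslant\tau^2/c$.

\emph{The scale bounds the variance.} Pointwise,
\begin{equation}
\lVert\vec Z\rVert_2^2\leqslant\min(D,b^2t)\leqslant t+t\cdot\#\{j\in\{1,\dots,b^2\}:D>jt\}.
\end{equation}
The count has expectation $b^2\,\Prob[T>t]\leqslant1$. Hence $\E\lVert\vec Z\rVert_2^2\leqslant2t=s^2$, and Theorem~\ref{thm:constrained} applies.

\emph{The truncation barely moves the mean.} Since $J\leqslant b^2$, we have $\Prob[D>b^2t]\leqslant\Prob[T>t]\leqslant1/b^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\lVert\vec\mu-\vec x_0-\E\vec Z\rVert_2\leqslant\E\left[\sqrt D\,\one_{D>b^2t}\right]\leqslant\frac\tau b .
\end{equation}

Therefore, except with a further probability $\frac1{10}$, a given coordinate has error at most
\begin{equation}
\frac{\sqrt{2t}+\tau}b\leqslant\frac{5(\sqrt2+1)\sqrt{\tr\Sigma}}{b\sqrt c}\leqslant\frac{\sqrt{\tr\Sigma}}n .
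\end{equation}
The total failure probability is at most $\frac1{12}+\frac1{10}<\frac15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:round} independently $R=\lceil6\ln\frac d\delta\rceil$ times, reusing the registers, and output the coordinate-wise median. Call an estimate of $\mu^\alpha$ \emph{wrong} if its error exceeds $\sqrt{\tr\Sigma}/n$. A median is wrong only if at least half of the estimates are. By Theorems~\ref{thm:round} and \ref{thm:hoeffding}, this has probability at most $e^{-2(3/10)^2R}\leqslant\delta/d$. A union bound over the coordinates gives Eq.~(\ref{eq:main}). The number of accesses is $O(nR)$. Efficiency is checked in Sec.~\ref{sec:practical}.
\end{proof}

\section{Discussion and Application}
\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

The eigenphase of the Grover operator approximates twice the mean only up to a relative error governed by the second moment. Reference~\cite{Tang} copes with this by repeated refinement. Its faster estimator then runs the whole refinement reversibly, which is the source of its memory cost. That paper also suggests running the univariate estimator of Ref.~\cite{KO} reversibly instead. This route would still rest on the spectral analysis and the reductions of Ref.~\cite{KO}.

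The phase $\omega$ of Lemma~\ref{lem:step} does not depend on the second moment at all, which affects only the size of the catalyst. For this reason our proof needs no eigenvectors, no refinement loop, no schedule of failure probabilities and no reversible simulation of measurements. Averaging over directions replaces the sub-exponential tail bounds. The random divisor $J$ replaces the separate estimation of the variance, and a plain average replaces the classical estimator of Ref.~\cite{LM}. No univariate mean estimator is invoked, so the case $d=1$ also reproves the $O(n)$ bound of Ref.~\cite{KO}.

\subsection{The final $\log\frac d\delta$ factor}

Reference~\cite{Tang} conjectures that $O(n\log\frac d\delta)$ is optimal for the $\ell^\infty$ norm. The following variation, which is not needed for Theorem~\ref{thm:main}, shows that it is not. Listing every coordinate $r$ times multiplies the cost of a round by only $\sqrt r$, and yields $r$ estimates that are independent in the ideal state.

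\begin{theorem}[Better Dependence on the Dimension]
\label{thm:sqrt}
The guarantee of Eq.~(\ref{eq:main}) can be achieved with $O\Bigl(n\sqrt{\log\frac d\delta\,\log\frac1\delta}\Bigr)$ accesses and $O(1)$ experiment registers.
\end{theorem}

\begin{proof}
Let $R=\lceil40\ln\frac2\delta\rceil$ and $r=\lceil\frac{40}R\ln\frac{2d}\delta\rceil$. The vector $(\vec X,\dots,\vec X)\in\mathbb R^{rd}$ has covariance trace $r\tr\Sigma$. Run Algorithm~\ref{alg:round} on it $R$ times with parameter $n\sqrt r$, so that the target error is still $\sqrt{\tr\Sigma}/n$. For each $\alpha$, output a median of the $rR$ estimates of $\mu^\alpha$. The number of accesses is $O(nR\sqrt r)$, and $R^2r\leqslant R\,(40\ln\frac{2d}\delta+R)$, which gives the stated cost.

In each round, condition on the classical data $\vec x_0,t,\vec z_0$. Couple $\vec y$ with an outcome $\vec y_*$ of the ideal state so that they differ with probability at most $\Delta$. Call the round \emph{spoiled} if $\tau>5\sqrt{r\tr\Sigma}$, or Eq.~(\ref{eq:quantile}) fails, or $\norm{\vec\nu}_2>1$, or $\vec y\neq\vec y_*$. Call a coordinate $\beta$ of $\vec y_*$ a \emph{miss} if $y_*^\beta/N-\nu^\beta/\pi$ is farther than $11/N$ from every integer. (If $t=0$, only the first two conditions apply and there are no misses.)

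By the proofs of Theorems~\ref{thm:constrained} and \ref{thm:round}, the rounds are spoiled independently, each with probability at most $\frac1{12}+\frac1M+\frac3{64}\leqslant\frac2{15}$. Those proofs also show that an estimate from an unspoiled round is wrong only if it is a miss. Given the classical data of all rounds, the misses are independent, because the state in Eq.~(\ref{eq:ideal}) is a product. Each has probability at most $\frac1{20}$.

By Theorem~\ref{thm:hoeffding}, at least $R/3$ rounds are spoiled with probability at most $e^{-2(1/5)^2R}\leqslant\delta/2$. For each $\alpha$, at least $rR/6$ of its estimates are misses with probability at most $e^{-2(7/60)^2rR}\leqslant\delta/(2d)$. Outside these events, fewer than half of the estimates of each $\mu^\alpha$ are wrong.
\end{proof}

For constant $\delta$ and $d\geqslant2$, the cost is $O(n\sqrt{\log d})$. We do not know whether this is optimal.

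\subsection{Practical Considerations}
\label{sec:practical}

Apart from its two accesses, a step of the walk computes an inner product and an arctangent, applies a phase, uncomputes, and performs a controlled increment and sign change. These operations, the Fourier transforms, and the comparisons in quantile estimation each take a number of gates polynomial in $d$, $\log n$ and the size of an experiment register. Computing every phase to within $\frac1{400M}$ moves the final state by at most $\frac1{400}$. This fits in the slack of Theorem~\ref{thm:constrained}, since $\frac3{64}+\frac1M+\frac1{400}<\frac1{20}$.

Besides the experiment register and workspace for arithmetic, the algorithm of Theorem~\ref{thm:main} holds $O(\log 2n)$ qubits for the ring and for $J$. It also holds a probe of $O(d\log 2n)$ qubits, as do the algorithms of Refs.~\cite{CHJ,Tang}. In Theorem~\ref{thm:sqrt} the probe has $O(rd\log 2nr)$ qubits.

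\section{Conclusion}

We have derived the multivariate mean estimation theorem of Ref.~\cite{Tang} from the identity in Eq.~(\ref{eq:step}), a telescoping sum and one quantile estimate. The same argument reduces the number of experiment registers to a constant and, for constant failure probability, reduces the overhead in the dimension from $\log d$ to $\sqrt{\log d}$.

\end{document}
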